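# THE ADAPTIVE PHASE CURVE OF NOISY LINEAR RECONSTRUCTION AT LARGE EXPONENTIAL BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point of $\mathbb R^d$ is to be located from $T$ unit linear measurements, each perturbed adversarially by at most $\delta$. Let $d\to\infty$ with $\log T/d\to\alpha$. Recent work found that the nonadaptive minimax error tends to $\delta\sqrt{2/(1-e^{-2\alpha})}$. We determine how far deterministic adaptive strategies can improve on this when $\alpha\ge3$:

$$\frac{\mathrm{OPT}^{\rm ad}_d(T,\delta)}{\delta}\longrightarrow\sqrt{2+\frac1{4(e^{2\alpha}-1)^2}}.$$

In fixed dimension, every new batch of queries can square the excess over the Jung limit. At these budgets, unlimited interaction squares it only once. For $0<\alpha<3$ we bound the squared ratio within an additive $1$, and we show that the formula does not extend to all $\alpha$. The hardest instance at large budgets is a ball placed beside a simplex. The matching strategy rests on a sharp Jung inequality for measures that fit in a slab in every direction, up to exponentially small mass.

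## 1 INTRODUCTION

In the linear reconstruction game, an adversary holds a secret $x^\star\in\mathbb R^d$. Each query is a unit vector $v$, and its answer may be any $r$ with

$$|r-\langle v,x^\star\rangle|\le\delta. \tag{1}$$

The reconstructor asks $T$ queries, names a point, and pays its Euclidean distance from $x^\star$. Filmus et al. (2026) showed that the optimal error tends to $\sqrt{2d/(d+1)}\,\delta$ as $T\to\infty$. As $d$ grows, the excess over this Jung limit diverges for subexponential budgets and vanishes for superexponential ones.

Dewasurendra (2026) settled the intermediate window $\log T/d\to\alpha$ for queries fixed in advance. Put

$$s=s(\alpha)=\frac1{e^{2\alpha}-1}.$$

The nonadaptive error tends to $\delta\sqrt{2+2s}$. The same paper proves that $B$ adaptive batches achieve excess $O_{d,B}(\delta T^{-2^B/(d-1)})$ in fixed dimension.

At an exponential budget, this batch rate reads $e^{-2^B\alpha}$, which suggests that enough interaction might remove the excess altogether. The standard adversaries leave that possibility open. Protecting a fixed simplex forces squared error about $2\delta^2$, and always answering zero forces about $(1+s)\delta^2$. Both are compatible with reaching the Jung limit asymptotically at $T=2^{d/2}$.

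**Our results.** No exponential budget reaches the Jung limit, and at large exponential budgets we find the remaining gap exactly. Write $\mathrm{OPT}^{\rm ad}_d(T,\delta)$ for the minimax error of deterministic, fully adaptive strategies.

Table 1: Asymptotic squared error divided by $\delta^2$, when $\log T/d\to\alpha$.

| Queries | Range | Squared error | Source |
|---|---|---|---|
| Nonadaptive | $\alpha>0$ | $2+2s$ | Dewasurendra (2026) |
| Adaptive | $\alpha\ge3$ | $2+s^2/4$ | Theorem 1 |
| Adaptive | $\alpha>0$ | above $\max\{2,1+s\}$, at most $2+s$ | Theorem 2 |

**Theorem 1 (Adaptive phase curve).** *Suppose $\log T/d\to\alpha\in[3,\infty)$. For every $\delta>0$,*

$$\lim_{d\to\infty}\frac{\mathrm{OPT}^{\rm ad}_d(T,\delta)}\delta=\sqrt{2+\frac{s^2}4}.$$

Inverting the two curves gives exact query exponents. For fixed $0<\epsilon\le10^{-6}$, the least budget that achieves error $\delta\sqrt{2+\epsilon}$ is

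$$\Big(1+\frac1{2\sqrt\epsilon}\Big)^{d/2+o(d)}\ \text{adaptively},\qquad\Big(1+\frac2\epsilon\Big)^{d/2+o(d)}\ \text{nonadaptively}.$$

The adaptive excess has order $e^{-4\alpha}\delta$. Hence for $B\ge3$ the batch rate above cannot hold with a dimension-free constant from any threshold $T=e^{O(d)}$ onward.

**Theorem 2 (All exponential budgets).** *Suppose $\log T/d\to\alpha\in(0,\infty)$. Let $\ell(s)=2+s^2/4$ for $s\le2$ and $\ell(s)=1+s$ for $s\ge2$. Then*

$$\ell(s)\le\liminf_{d\to\infty}\frac{\mathrm{OPT}^{\rm ad}_d(T,\delta)^2}{\delta^2}\le\limsup_{d\to\infty}\frac{\mathrm{OPT}^{\rm ad}_d(T,\delta)^2}{\delta^2}\le2+s.$$

*The first inequality is strict when $s\ge2$.*

Adaptivity therefore helps at every exponential budget. Some restriction on $\alpha$ in Theorem 1 is necessary, since its formula is too small at $s=2$ and too large for $s>4$.

The upper bounds come from a statement about measures. Call a finitely supported probability measure $\mu$ on $\mathbb R^d$ *$\eta$-narrow* if every unit vector $v$ admits a number $r(v)$ with

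$$\mu\{x:|\langle v,x\rangle-r(v)|>1\}\le\eta.$$

Write $\operatorname{Var}\mu=\mathbb E\|X-\mathbb EX\|^2$ for $X\sim\mu$. A $0$-narrow measure has support of diameter at most $2$, so Jung's theorem gives $\operatorname{Var}\mu<2$. Define

$$\mathcal V(\alpha)=\sup_{L<\infty}\ \limsup_{d\to\infty}\ \sup\{\operatorname{Var}\mu:\ \mu\text{ is }e^{-\alpha d}\text{-narrow on }\mathbb R^d,\ \operatorname{diam}\operatorname{supp}\mu\le L\}.$$

**Theorem 3 (Jung inequality for narrow measures).** *For every $\alpha>0$, $\mathcal V(\alpha)\le2+s$. If $s<1/400$, then $\mathcal V(\alpha)=2+s^2/4$.*

Since $e^6>403$, the condition $s<1/400$ holds for $\alpha\ge3$.

**Proof idea.** The adversary protects a simplex together with a unit ball of almost full dimension. Whatever is asked, two antipodal points at distance about $\sqrt{1+s}$ from the ball's center remain feasible. Giving them total weight $p$ produces variance $2+sp-p^2$, whose maximum is $2+s^2/4$ when $s\le2$.

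For the converse, we split a narrow measure into classes and observe each through Gaussian noise, revealing slightly fewer than $\alpha d$ nats. A direction computed from so little information rarely detects the exceptional mass. The posterior means must then have mean-square distance at most about $4$ under *every* coupling. If the average unexplained variance is $sn$, we construct couplings with average covariance at most $-n^2$. This gives the same quadratic, $2+sn-n^2$.

## 2 MODEL AND GEOMETRIC REDUCTION

A strategy selects each query as a function of the earlier answers. Its error is the supremum of the final distance over all secrets and all answers satisfying (1). The error scales linearly in $\delta$, so we take $\delta=1$ unless stated otherwise. Logarithms are natural, and $\log T/d\to\alpha\in(0,\infty)$ throughout.

The Chebyshev radius of a finite set $S$ satisfies

$$\operatorname{rad}(S)^2=\min_z\max_\mu\int\|x-z\|^2\,d\mu=\max_\mu\operatorname{Var}\mu, \tag{2}$$

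where $\mu$ ranges over probability measures on $S$. This follows from the minimax theorem (see also Lim & McCann, 2020).

**Proposition 4 (Entropy elimination).** *For every $0<\alpha'<\alpha$,*

$$\limsup_{d\to\infty}\mathrm{OPT}^{\rm ad}_d(T,1)^2\le\mathcal V(\alpha').$$

*Proof.* Assume $\mathcal V(\alpha')<\infty$, fix $\epsilon>0$, and put $R^2=(1+\epsilon)^2(\mathcal V(\alpha')+\epsilon)$. By the nonadaptive result quoted above, $\lfloor T/2\rfloor$ queries confine the secret to a ball whose radius $L_0$ depends only on $\alpha$. Let $S$ be an $\epsilon$-net of this ball with at most $(1+2L_0/\epsilon)^d$ points. After each later answer $r$ to a query $v$, delete from $S$ the points with $|\langle v,x\rangle-r|>1+\epsilon$. A net point nearest to the secret is never deleted.

If $\operatorname{rad}(S)<R$, output the Chebyshev center of $S$. The error is at most $R+\epsilon$.

Otherwise, by (2), the set $\mathcal M(S)$ of probability measures on $S$ with variance at least $R^2$ is nonempty. It is compact, and it is convex because variance is concave. Let $\mu$ maximize the Shannon entropy $\operatorname{Ent}$ on it. For large $d$, the image of $\mu$ under $x\mapsto x/(1+\epsilon)$ is not $e^{-\alpha'd}$-narrow. Query a direction that witnesses this. Whatever the answer, the surviving set $S'$ has $\mu(S')\le1-e^{-\alpha'd}$.

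Take any $\mu'\in\mathcal M(S')\subseteq\mathcal M(S)$. The derivative of entropy at $\mu$ toward $\mu'$ is nonpositive, which says $-\sum\mu'\log\mu\le\operatorname{Ent}\mu$. Therefore

$$\operatorname{Ent}\mu-\operatorname{Ent}\mu'\ge\mathrm{KL}(\mu'\|\mu)\ge-\log\mu(S')\ge e^{-\alpha'd}.$$

The maximum entropy starts at $O(d)$ and stays nonnegative. The strategy thus stops within $O(de^{\alpha'd})\le T/2$ further queries. Let $\epsilon\downarrow0$. $\square$

## 3 TWO ADVERSARIES

Both adversaries answer by a fixed function of the query. A deterministic strategy then produces one list $v_1,\dots,v_T$ and one output. Any point consistent with this transcript is a legal secret from the start. Put $m_\alpha=\sqrt{1-e^{-2\alpha}}$, so that $m_\alpha^{-2}=1+s$.

**Proposition 5 (A ball beside a simplex).** $\liminf_d\mathrm{OPT}^{\rm ad}_d(T,1)^2\ge\ell(s)$.

*Proof.* Fix $k$ and $m\in(m_\alpha,1)$. Take orthonormal vectors $e_0,\dots,e_k$. Let $F$ be their orthogonal complement and $P_F$ the projection onto it. The set

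$$K=\{\sqrt2e_1,\dots,\sqrt2e_k\}\cup\{e_0+w:\ w\in F,\ \|w\|\le1\}$$

has diameter $2$. Answer $v$ with the midpoint of the range of $\langle v,\cdot\rangle$ on $K$. All of $K$ stays consistent.

A uniform unit vector of $F$ has absolute inner product above $m$ with a given unit vector of $F$ with probability $(1-m^2)^{d/2+o(d)}=o(1/T)$. Hence some unit $w\in F$ satisfies $|\langle v_i,w\rangle|\le m\|P_Fv_i\|$ for all $i$. Each number $\langle v_i,e_0\pm w/m\rangle$ then lies in the range of $\langle v_i,\cdot\rangle$ on the ball. So both points $e_0\pm w/m$ are consistent.

Give each of these points mass $p/2$, and give each simplex vertex mass $(1-p)/k$. The variance is

$$2(1-p)+p(1+m^{-2})-p^2-\frac{2(1-p)^2}k.$$

By (2), this is a lower bound on the squared error. Letting $k\to\infty$ and $m\downarrow m_\alpha$ gives $2+sp-p^2$. Take $p=\min\{1,s/2\}$. $\square$

For $s\ge2$ the simplex gets no weight, and the bound equals that of always answering zero. Skewed answers do strictly better.

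**Proposition 6 (Skewed answers).** $\liminf_d\mathrm{OPT}^{\rm ad}_d(T,1)^2>1+s$.

*Proof.* Let $m=m_\alpha$ and let $g$ be standard normal. Choose a nonzero function $\omega(t)=a\sin t+b\sin2t$ with $\mathbb E[g\,\omega(g/\sqrt s)]=0$. Write $Q(t)=(1+\omega(t))^2=\sum_{|k|\le4}q_ke^{ikt}$. Shrink $(a,b)$ until $|\omega|<1$ and the real function $\sum_kq_ke^{k^2/2}e^{ikx}$ is positive. Let $\nu$ have this density with respect to the standard normal law. Then

$$\int e^{tx}\,d\nu=e^{t^2/2}Q(t),\qquad Q(0)=1,\qquad Q(t)Q(-t)=(1-\omega(t)^2)^2\le1. \tag{3}$$

Define a probability measure by $d\lambda=\Lambda^{-1}e^{m^2x^2/2}d\nu$. The identity $e^{m^2x^2/2}=\mathbb Ee^{mgx}$ gives

$$\Lambda=\mathbb E[e^{m^2g^2/2}Q(mg)]=e^\alpha\,\mathbb EQ(g/\sqrt s)=e^\alpha\big(1+\mathbb E\,\omega(g/\sqrt s)^2\big)>e^\alpha.$$

Likewise $mxe^{m^2x^2/2}=\mathbb E[ge^{mgx}]$ shows that the mean of $\lambda$ is a multiple of $\mathbb E[gQ(g/\sqrt s)]=0$. Let $\sigma^2$ be its variance. Because $\log\Lambda>\alpha$, there are $\zeta>0$ and $0<w<m\sigma$ with

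$$\kappa:=\log\Lambda+\frac{w^2}2-\frac{m^2(\sigma^2+\zeta)}2>\alpha.$$

Play with noise level $\delta=w\sqrt d$, and answer $r(v)=\delta^{-1}\sum_j\log Q(\delta v^{(j)})$, where $v^{(j)}$ are the coordinates of $v$. By (3) and Chernoff's bound with parameters $\pm\delta$,

$$\nu^{\otimes d}\{x:|\langle v,x\rangle-r(v)|>\delta\}\le2e^{-w^2d/2}.$$

On the set $\|x\|^2\le(\sigma^2+\zeta)d$, the density of $\lambda^{\otimes d}$ relative to $\nu^{\otimes d}$ is at most $\Lambda^{-d}e^{m^2(\sigma^2+\zeta)d/2}$. Thus $X\sim\lambda^{\otimes d}$ is inconsistent with the transcript with probability at most $o(1)+2Te^{-\kappa d}=o(1)$.

Let the output $z$ lie on the line spanned by a unit vector $e$. Then $\|X-z\|^2\ge\|X\|^2-\langle X,e\rangle^2$ and $\mathbb E\langle X,e\rangle^2=\sigma^2$. So some consistent secret has $\|X-z\|^2\ge(\sigma^2-o(1))d$. Dividing by $\delta^2$ gives the lower limit $\sigma^2/w^2>m^{-2}$. $\square$

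## 4 ANTICORRELATED GAUSSIAN ESTIMATES

Let $X\in\mathbb R^d$ be finitely supported. Observe $Y(t)=t\sqrt d\,X+Z(t)$, where $Z$ is an independent standard Brownian motion. Given $Y(t)$, the earlier path is independent of $X$. Define

$$\hat X(t)=\mathbb E[X\mid Y(t)],\qquad M(t)=\mathbb E\|X-\hat X(t)\|^2,\qquad\iota(t)=I(X;Y(t))/d.$$

The estimator $Y(t)/(t\sqrt d)$ shows that $M(t)\le1/t$. We use two standard facts.

- The I-MMSE identity of Guo et al. (2005) states that $\iota'=M/2$.
- The filtering equation states that $d\hat X(t)=\sqrt d\,A(t)\,dB(t)$. Here $A(t)=\operatorname{Cov}(X\mid Y(t))$, and $B$ is a standard Brownian motion in the filtration of $Y$ (Liptser & Shiryaev, 2001; El Alaoui & Montanari, 2022).

The second fact gives $M'=-d\,\mathbb E\operatorname{tr}A^2\le-M^2$. Hence $Me^{2\iota}$ is nonincreasing.

In this section fix $\beta>0$ and write $s=s(\beta)$. If $\iota(\theta)=\beta$, call $\hat X=\hat X(\theta)$ a *rate-$\beta$ estimate*, and set $n=M(\theta)/s$. Since $se^{2\beta}=1+s$,

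$$(e^{2\iota})'=Me^{2\iota}\ge(1+s)n\quad\text{on }[0,\theta],\qquad\text{so}\qquad s(1+s)\theta n\le1. \tag{4}$$

For $0\le t<\theta$, put

$$W(t)=\int_t^\theta M^2,\qquad H(t)=M(t)-M(\theta)-W(t)\ge0.$$

Then $\operatorname{Var}\hat X=W(0)+H(0)$. Writing $M^2=2\iota'M$ and using (4) gives

$$W(t)\ge n\big((1+s)e^{-2\iota(t)}-s\big),\qquad\text{in particular}\quad W(0)\ge n. \tag{5}$$

For two bounded random vectors, define their maximal anticorrelation by

$$\tau(\hat X,\hat X')=\sup\ -\mathbb E\langle\hat X-\mathbb E\hat X,\ \hat X'-\mathbb E\hat X'\rangle\ge0,$$

with the supremum over all couplings of their laws. For an indexed family, write $\tau_{jk}=\tau(\hat X_j,\hat X_k)$. We need two lower bounds on it. The first is exact for Gaussians.

**Lemma 7 (Transport coupling).** *Let $s<1$. For a rate-$\beta$ estimate $\hat X$, put*

$$c=n-\frac s{1-s^2}(\operatorname{Var}\hat X-n).$$

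*If two rate-$\beta$ estimates have $c,c'\ge0$, then $\tau(\hat X,\hat X')\ge\sqrt{cc'}$.*

*Proof.* We use Theorem 1.1 of Fathi (2018). If $\gamma$ is standard Gaussian measure on $\mathbb R^d$ and $\pi$ is centered, then the squared quadratic Wasserstein distance from $\pi$ to any $\pi'$ is at most $2\mathrm{KL}(\pi\|\gamma)+2\mathrm{KL}(\pi'\|\gamma)$.

The claim is invariant under translating or dilating either vector. So assume that both are centered and that $\theta^{-1}=\theta'^{-1}=s(1+s)$. By (4), $n\le1$. With $G$ standard Gaussian, set

$$U=\frac{Y(\theta)}{(1+s)\theta\sqrt d}=\frac X{1+s}+\frac{e^{-\beta}G}{\sqrt d},\qquad\mathbb E\|U\|^2=1+u.$$

The differential entropy of $\sqrt d\,U$ is $\beta d$ plus that of $e^{-\beta}G$, so it equals that of $G$. The relative entropy of $\sqrt d\,U$ with respect to $\gamma$ is therefore $du/2$.

We have $\mathbb E\|X\|^2=(1+s)+(1+s)^2u$ and $\mathbb E\langle\hat X,U\rangle=\mathbb E\langle X,U\rangle=1+(1+s)u$. Consequently

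$$\mathbb E\|\hat X\|^2=n+(1+s)(1-n)+(1+s)^2u,\qquad\mathbb E\|\hat X-U\|^2=s(1-n)+s^2u. \tag{6}$$

Fathi's inequality for $\sqrt d\,U$ and $-\sqrt d\,U'$ gives a coupling with $\mathbb E\|U+U'\|^2\le u+u'$. This also couples the estimates, which are functions of $U$ and $U'$. By Cauchy–Schwarz,

$$\|\hat X+\hat X'\|^2\le\frac{1+s}{1-s}\|U+U'\|^2+\frac{1+s}s\big(\|\hat X-U\|^2+\|\hat X'-U'\|^2\big).$$

Hence $-2\mathbb E\langle\hat X,\hat X'\rangle\ge\phi+\phi'$, where

$$\phi=\mathbb E\|\hat X\|^2-\frac{1+s}{1-s}u-\frac{1+s}s\mathbb E\|\hat X-U\|^2=n-\frac{s(1+s)}{1-s}u.$$

By (6), $(1+s)^2u\le\operatorname{Var}\hat X-n$, so $\phi\ge c$. Thus $\tau\ge(c+c')/2\ge\sqrt{cc'}$. $\square$

Lemma 7 is uninformative when $n$ is much smaller than $s\operatorname{Var}\hat X$. Indeed, estimates supported on orthogonal subspaces have $\tau=0$. The second bound avoids this obstacle by averaging over pairs.

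**Lemma 8 (Hermite coupling).** *Take finitely many rate-$\beta$ estimates, with weights $q_j\ge0$, numbers $\rho_j\in[0,1]$, and times $t_j\in[0,\theta_j)$. Write $W_j=W_j(t_j)$ and $H_j=H_j(t_j)$. Then*

$$\sum_{j,k}q_jq_k\tau_{jk}\ge\Big(\sum_jq_j\rho_j\sqrt{W_j}\Big)^2-\Big(\sum_jq_j\rho_j^2\sqrt{H_j}\Big)^2.$$

*Proof.* For a single estimate, the vector $G=W(t)^{-1/2}\int_t^\theta M\,dB$ is standard Gaussian and independent of $Y(t)$. Define

$$f(G)=\mathbb E[\hat X-\mathbb EX\mid G]=\mathbb E[\hat X(\theta)-\hat X(t)\mid G].$$

Jensen's inequality and Itô's isometry give

$$\mathbb E\|f(G)\|^2\le M(t)-M(\theta),\qquad\mathbb E\langle f(G),G/\sqrt d\rangle=\sqrt{W(t)}. \tag{7}$$

Decompose $f=\sum_{l\ge1}f_l$ by Hermite degree in $L^2(\gamma;\mathbb R^d)$. The function $g\mapsto g/\sqrt d$ has degree one and norm one. So (7) implies $\|f_1\|^2\ge W(t)$ and $\sum_{l\ge2}\|f_l\|^2\le H(t)$.

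For each pair $(j,k)$, take standard Gaussian vectors with coordinatewise correlation $-\rho_j\rho_k$. Draw the two estimates independently from their conditional laws given these vectors. Mehler's formula gives $\tau_{jk}\ge-\sum_l(-\rho_j\rho_k)^l\langle f_{j,l},f_{k,l}\rangle$. Summing over pairs,

$$\sum_{j,k}q_jq_k\tau_{jk}\ge\Big\|\sum_jq_j\rho_jf_{j,1}\Big\|^2-\Big\|\sum_jq_j\sum_{l\ge2}\rho_j^lf_{j,l}\Big\|^2.$$

Bound the first norm from below by testing against $g/\sqrt d$. Bound the second from above by the triangle inequality. $\square$

**Proposition 9 (Quadratic anticorrelation).** *Suppose finitely many rate-$\beta$ estimates satisfy $\operatorname{Var}\hat X_j+\tau_{jj}\le2$. Then $n_j\le1$ for all $j$. If also $s\le1/400$, then for all weights $p_j\ge0$,*

$$\sum_{j,k}p_jp_k\tau_{jk}\ge\Big(\sum_jp_jn_j\Big)^2.$$

*Proof.* Lemma 8 with one index, $t=0$ and $\rho=1$ gives $\tau_{jj}\ge W_j(0)-H_j(0)$. Adding $\operatorname{Var}\hat X_j$ yields $W_j(0)\le1$, so $n_j\le1$ by (5).

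Now let $s\le1/400$, and put $\vartheta=s/(1-s^2)\le1/399$ and $\Delta_j=\operatorname{Var}\hat X_j-n_j$. We have $\tau_{jj}\ge c_j=n_j-\vartheta\Delta_j$, by Lemma 7 if $c_j\ge0$ and trivially otherwise. The hypothesis then gives $(1-\vartheta)\Delta_j\le2(1-n_j)$. Therefore

$$H_j(0)\le\Delta_j\le\frac{399}{199}(1-n_j),\qquad c_j\ge n_j-\frac{1-n_j}{199}. \tag{8}$$

If $n_j\le1/180$, set $\xi_j=1$ and $\bar c_j=0$. Otherwise set $\xi_j=1/2$ and $\bar c_j=n_j-(1-n_j)/199>0$. Lemma 7 and $\tau_{jk}\ge0$ show that every pair satisfies

$$\tau_{jk}\ge\xi_j\xi_k\tau_{jk}+\tfrac34\sqrt{\bar c_j\bar c_k}.$$

Sum with weights $p_jp_k$, and apply Lemma 8 with $q_j=p_j\xi_j$. The inequality $x^2+\frac34y^2\ge(\frac12x+\frac34y)^2$ gives

$$\sum_{j,k}p_jp_k\tau_{jk}\ge\Big(\sum_jp_ja_j\Big)^2-\Big(\sum_jp_jb_j\Big)^2,$$

where

$$a_j=\tfrac12\xi_j\rho_j\sqrt{W_j}+\tfrac34\sqrt{\bar c_j},\qquad b_j=\xi_j\rho_j^2\sqrt{H_j}.$$

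By the triangle inequality for the vectors $p_j(b_j,n_j)\in\mathbb R^2$, it suffices to choose $t_j,\rho_j$ with $a_j^2-b_j^2\ge n_j^2$. We drop the index and consider three ranges.

*Range $n\le1/180$.* Since $\beta>1/2$, there is $t^*<\theta$ with $\iota(t^*)=1/2$. By (5), $W(t^*)\ge0.36n$. Also $(1/W)'=2\iota'M/W^2$ and $\int_0^{t^*}2\iota'=1$. Hence some $t\le t^*$ has $M(t)/W(t)^2\le1/W(t^*)$. At this time take $\rho^2=W/(8M)\le1$. Since $H\le M$,

$$a^2-b^2\ge\frac{\rho^2W}4-\rho^4M=\frac{W^2}{64M}\ge\frac{0.36\,n}{64}\ge\frac n{180}\ge n^2.$$

*Range $1/180<n\le0.51$.* Take $t=0$ and $\rho=0$. We need $\frac9{16}\cdot\frac{200n-1}{199}\ge n^2$. By concavity of the difference, it suffices to check the endpoints. At $n=1/180$ the left side is $1/3184>1/180^2$. At $n=0.51$ it is $909/3184>0.28>0.51^2$.

*Range $0.51<n\le1$.* Take $t=0$ and $\rho=1$. Since $W(0)\ge n\ge\bar c$, we have $a^2\ge\bar c$. By (8),

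$$a^2-b^2-n^2\ge(1-n)\Big(n-\frac1{199}-\frac{399}{796}\Big)=(1-n)\Big(n-\frac{403}{796}\Big)\ge0.\qquad\square$$

## 5 THE ADAPTIVE PHASE CURVE

Narrowness is a tail condition, whereas mutual information is an average. We connect them by giving different parts of the measure different observation times.

**Lemma 10 (Partition by information).** *Fix $0<\beta<\alpha$ and $L,\epsilon>0$. Let $\mu$ be $e^{-\alpha d}$-narrow, with support of diameter at most $L$. For large $d$, after discarding mass $o(1)$ and renormalizing, $\mu$ is a finite mixture of laws of vectors $X_j$ with estimates $\hat X_j=\hat X_j(\theta_j)$ such that:*

1. *each $\hat X_j$ has rate $\beta$ or satisfies $\mathbb E\|X_j-\hat X_j\|^2\le\epsilon$;*
2. *for all $j,k$, including $j=k$, every coupling of the laws of $\hat X_j$ and $\hat X_k$ has mean-square distance at most $4+o(1)$.*

*The $o(1)$ terms are uniform in $\mu$ and in the coupling.*

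*Proof.* Put $\zeta=(\alpha-\beta)/3$, $h=\zeta/L^2$, and $N=\lceil1/(\epsilon h)\rceil$. Let $P_{x,t}$ be the law of $Y(t)$ given $X=x$, and let $P_t=\int P_{x,t}\,d\mu$. Assign $x$ to the largest $j\in\{0,\dots,N\}$ for which

$$\mathrm{KL}(P_{x,jh}\|P_{jh})\le(\beta+\zeta)d. \tag{9}$$

The index $j=0$ always qualifies. Discard the classes of mass below $1/d$, which costs at most $(N+1)/d$. For each remaining class, let $X_j$ have the conditional law $\mu_j$. Then $\mu_j\le d\cdot\mu$.

*Property 1.* For $j=N$, take $\theta_N=Nh$, so that $M_N(\theta_N)\le\epsilon$. For $j<N$, the output law $P^j_t=\int P_{x,t}\,d\mu_j$ is at most $d\cdot P_t$. Thus

$$d\cdot\iota_j(t)=\int\mathrm{KL}(P_{x,t}\|P_t)\,d\mu_j-\mathrm{KL}(P^j_t\|P_t)\ge\int\mathrm{KL}(P_{x,t}\|P_t)\,d\mu_j-\log d.$$

Maximality of $j$ gives $\iota_j((j+1)h)\ge\beta+\zeta-(\log d)/d$. Since $\iota_j'\le L^2/2$, we get $\iota_j(jh)\ge\beta$ for large $d$. So some $\theta_j\in(0,jh]$ has rate $\beta$.

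*Property 2.* Fix a class and put $t=jh$. Given $X_j=x$, write $Y(t)=t\sqrt d\,x+\sqrt t\,G$. The log-likelihood ratio is

$$\log\frac{dP_{x,t}}{dP_t}(Y(t))=-\log\int\exp\Big(-\sqrt{td}\,\langle G,x-z\rangle-\frac{td}2\|x-z\|^2\Big)\,d\mu(z).$$

It is $L\sqrt{td}$-Lipschitz in $G$, so the Gaussian Poincaré inequality bounds its variance by $L^2td$. By (9) and Chebyshev's inequality, it exceeds $(\beta+2\zeta)d$ with probability at most $L^2Nh/(\zeta^2d)$.

Choose the slab centers measurably, as $r(v)=\langle v,z\rangle+1$ for the first support point $z$ that works. Let $V$ be any random unit vector that is conditionally independent of $X_j$ given $Y(t)$. Outside the exceptional event above, the law of $(X_j,Y(t))$ is at most $de^{(\beta+2\zeta)d}$ times $\mu\otimes P_t$. Under this product law, the point is independent of $V$, so narrowness applies. We obtain

$$\Pr\{|\langle V,X_j\rangle-r(V)|>1\}\le\frac{L^2Nh}{\zeta^2d}+de^{-\zeta d}=:\eta_d\longrightarrow0. \tag{10}$$

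Now take any coupling of $\hat X_j$ and $\hat X_k$, using two copies if $j=k$. Given this pair, draw each signal and its observation path from their conditional law given its own estimate, independently of the other. Let $V$ be the direction of $\hat X_j-\hat X_k$, or a fixed unit vector if they coincide.

Because $\theta_j\le jh$ and $\theta_k\le kh$, the bound (10) applies to this same $V$ for both signals. So $|\langle V,X_j-X_k\rangle|\le2$ except with probability $2\eta_d$. Moreover

$$\|\hat X_j-\hat X_k\|=\mathbb E[\langle V,X_j-X_k\rangle\mid\hat X_j,\hat X_k].$$

Jensen's inequality gives $\mathbb E\|\hat X_j-\hat X_k\|^2\le4+2L^2\eta_d$. $\square$

*Proof of Theorem 3.* Apply Lemma 10, and let $p_j$ be the mixture weights. Contract space by a factor $1-o(1)$ so that property 2 holds with bound exactly $4$. Discarding and contracting change the variance by $o(1)$, and contraction preserves property 1.

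The largest mean-square distance over couplings equals its value under independence plus $2\tau_{jk}$. For independent vectors, therefore,

$$\mathbb E\|\hat X_j-\hat X_k\|^2\le4-2\tau_{jk}.$$

Taking $j=k$ verifies the hypothesis of Proposition 9. Put $D_j=\mathbb E\|X_j-\hat X_j\|^2$. For independent signals we get $\mathbb E\|X_j-X_k\|^2\le4-2\tau_{jk}+D_j+D_k$. Variance is half the mean-square distance between independent samples, so

$$\operatorname{Var}\mu\le2+\sum_jp_jD_j-\sum_{j,k}p_jp_k\tau_{jk}+o(1).$$

Let $\bar n$ be the sum of $p_jn_j$ over the rate-$\beta$ classes. Then $\sum_jp_jD_j\le s(\beta)\bar n+\epsilon$. Since $\bar n\le1$ and $\tau_{jk}\ge0$, the variance is at most $2+s(\beta)+\epsilon+o(1)$. If $s(\beta)\le1/400$, Proposition 9 improves this to

$$\operatorname{Var}\mu\le2+s(\beta)\bar n-\bar n^2+\epsilon+o(1)\le2+\frac{s(\beta)^2}4+\epsilon+o(1).$$

Let $d\to\infty$, then $\epsilon\downarrow0$ and $\beta\uparrow\alpha$. This proves both upper bounds.

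Finally, Propositions 4 and 5, applied at any budget exponent $\alpha''>\alpha$, give $\mathcal V(\alpha)\ge\ell(s(\alpha''))$. Letting $\alpha''\downarrow\alpha$ proves the stated equality. $\square$

*Proof of Theorems 1 and 2.* Propositions 5 and 6 give the lower bounds. For the upper bounds, combine Proposition 4 with Theorem 3 and let $\alpha'\uparrow\alpha$. When $\alpha\ge3$, all $\alpha'$ close enough to $\alpha$ have $s(\alpha')<1/400$. $\square$

## 6 RELATED WORK AND LIMITATIONS

**Linear reconstruction.** Filmus et al. (2026) introduced the game, following the distance-query model of Moran & Nesterova (2025). The closest result to ours is the nonadaptive curve of Dewasurendra (2026). Its expanded simplex is chosen after all queries are known, and an adaptive strategy can destroy such a simplex by querying its edges. Proposition 5 borrows the midpoint answers of Filmus et al. and the cap union bound of Dewasurendra. It applies them to a set with too many diametral directions to be queried.

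**Gaussian channels and transport.** The observation process of Section 4 is the stochastic localization of Eldan (2013), in the form given by El Alaoui & Montanari (2022). The bound $M'\le-M^2$ is standard (Guo et al., 2011). Fathi's inequality is dual to the functional Santaló inequality, and Courtade et al. (2024) reprove it by coupling martingales. The change of measure in Lemma 10 is the usual information-spectrum argument (Verdú & Han, 1994). Small perturbations that defeat Gaussian optimality, as in Proposition 6, appear in Abbe & Zheng (2012).

**Variance and entropy.** Lim & McCann (2020) derive Jung's theorem from a variance bound under a diameter constraint. Theorem 3 relaxes that constraint to one on quantiles. The entropy decrement in Proposition 4 is the Pythagorean inequality of Csiszár (1975), which Warmuth et al. (2006) use similarly in boosting.

**Limitations.** The threshold $\alpha\ge3$ comes from the constants in Proposition 9, and we have not optimized it. For smaller $\alpha$ we prove only Theorem 2, and we do not show that the limit exists. The theorems concern deterministic strategies, with $\alpha$ fixed as $d\to\infty$. Our strategy may use exponentially many sequential rounds. We do not know whether a bounded number of batches attains the same curve.

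## 7 CONCLUSION

For $\alpha\ge3$, interaction lowers the limiting squared error from $(2+2s)\delta^2$ to exactly $(2+s^2/4)\delta^2$. A ball beside a simplex prevents any further improvement. At every exponential budget, the adaptive error stays strictly between the Jung limit and the nonadaptive curve.

## REPRODUCIBILITY STATEMENT

No step relies on computer calculation. The numerical comparisons in Proposition 9 can be checked by hand.

## REFERENCES

Emmanuel Abbe and Lizhong Zheng. A coordinate system for Gaussian networks. *IEEE Transactions on Information Theory*, 58, 2012.

Thomas A. Courtade, Max Fathi, and Dan Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465, 2024.

Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

Pahan Dewasurendra. The price of obliviousness in noisy linear reconstruction. Manuscript, 2026.

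Ahmed El Alaoui and Andrea Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

Ronen Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

Max Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 23, 2018. arXiv:1806.06389.

Yuval Filmus, Shay Moran, and Elizaveta Nesterova. Optimal reconstruction from linear queries. In *Conference on Learning Theory*, 2026. arXiv:2605.19625.

Dongning Guo, Shlomo Shamai, and Sergio Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

Dongning Guo, Yihong Wu, Shlomo Shamai, and Sergio Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57, 2011.

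Tongseok Lim and Robert J. McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

Robert S. Liptser and Albert N. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.

Shay Moran and Elizaveta Nesterova. Reconstruction and secrecy under approximate distance queries. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2511.06461.

Sergio Verdú and Te Sun Han. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 40, 1994.

Manfred K. Warmuth, Jun Liao, and Gunnar Rätsch. Totally corrective boosting algorithms that maximize the margin. In *International Conference on Machine Learning*, 2006.
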